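# Two Surplus Instruments Suffice: Optimal Instrument Spaces for Kernel Maximum Moment Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Finitely many instruments can fail to identify a nonlinear conditional moment restriction (CMR), so kernel maximum moment restriction (KMMR) usually employs infinitely many. We determine how many are needed when they are selected well. For a piecewise polynomial model with $p$ parameters and degree $D$, we measure the strength of an instrument space by the fraction of every violation of the CMR that it detects, relative to its noise level. The best strength that can be guaranteed has three regimes. It is zero with $p$ instruments, of order $1/D$ with $p+1$, and of order $1/\sqrt D$ with $p+2$. No larger space, even an infinite-dimensional one, guarantees more. Analytic models obey the same law up to logarithms. Thus an identifying space of least dimension can require about $D^2$ observations, whereas two surplus instruments always reduce this to about $D$. We give a selection criterion that attains the bound and a simple randomized algorithm that nearly does. The selected instruments can also be almost efficient. The proof extends the complex plank theorem to real algebraic sets of codimension two.

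## 1 Introduction

A conditional moment restriction (CMR) is estimated by multiplying its residual with functions of the conditioning variable, called instruments. In a linear model with $p$ parameters, $p$ relevant instruments suffice. In a nonlinear model, the resulting equations can have spurious roots, even when the instruments are the efficient ones [9]. The standard remedy is a growing or infinite family of instruments. Kernel maximum moment restriction (KMMR) uses a whole reproducing kernel Hilbert space (RKHS) [24, 32].

Zhang, Muandet, Schölkopf and Imaizumi [33] asked how this space should be selected. They proposed the *least identifiable instrument space* (LIIS), the least complex candidate that identifies the parameter. Their procedure searches a given finite list and tests a rank condition, which certifies only local identification in nonlinear models.

Their proposal raises three questions. How small can a globally identifying space be? Is a smallest one a good choice? If not, how much larger must it be?

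**Our contributions.** We answer these questions for models that are piecewise polynomial in the parameter and, by approximation, for analytic models. Nonlinearity is measured by a degree $D$, which is often exponential in $p$. The worst-case answer is as follows.

| Number $r$ of instruments | Best guaranteed strength | Sample size for fixed accuracy |
|---|---|---|
| $r\le p$ | $0$ | none suffices |
| $r=p+1$ | $1/D$ | $D^2$ |
| any fixed $r\ge p+2$ | $1/\sqrt D$ | $D$ |

The strengths are sharp up to a factor $O(p)$, and the last one is also the limit for infinite-dimensional kernels (Theorem 2). For fixed $p$ and $r$, the sample sizes are sharp up to $\log D$ (Theorem 6). The guarantees need no rank condition.

We also show that:

- **(a)** any $p+2$ instruments can be made strong by a small perturbation, found by maximizing an explicit criterion (Theorem 4);
- **(b)** a random update at spurious near-roots nearly attains the optimal strength (Theorem 5);
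- **(c)** in regular models, $p+2$ instruments selected from data can be both strong and almost efficient (Theorem 7).

## 2 Preliminaries

### 2.1 Conditional moment restriction (CMR)

Let $\varphi_\theta(X)$ be a real residual indexed by $\theta\in\Theta$, and put
$$m(\theta)=\mathbb E[\varphi_\theta(X)\mid Z]\in L^2:=L^2(P_Z).$$
The CMR states that $m(\theta_0)=0$. We assume that $m$ is not identically zero. In instrumental variable (IV) regression, $\varphi_\theta=Y-f(\tilde X;\theta)$, and $\|m(\theta)\|$ is the projected root mean squared error of [8].

We write $\|\cdot\|$ for the $L^2$ norm of functions and the Hilbert–Schmidt norm of operators, and $|\cdot|$ for the Euclidean norm. The positive constants $c_p,C_p$ depend only on $p$.

A model is *regular* if $\Theta\subset\mathbb R^p$ is compact, $m$ is continuous, its only zero is an interior point $\theta_0$, and it has an injective derivative $J:\mathbb R^p\to L^2$ there.

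### 2.2 Kernel maximum moment restriction (KMMR)

Let $k$ be a positive semidefinite kernel with integral operator $K$ on $L^2$ and $0<\operatorname{tr}k:=\mathbb E\,k(Z,Z)<\infty$. The KMMR risk is
$$R_k(\theta)=\mathbb E[\varphi_\theta(X)k(Z,Z')\varphi_\theta(X')]=\langle m(\theta),Km(\theta)\rangle ,$$
where $(X',Z')$ is an independent copy of $(X,Z)$. The KMMR estimator minimizes the corresponding V-statistic $\hat R_k$. The kernel *identifies* the model if $R_k(\theta)=0$ implies $m(\theta)=0$.

The *dimension* of the instrument space is the rank of $K$. A kernel of dimension at most $r$ has the form $k=\sum_{i\le r}h_i\otimes h_i$. With $Ag=(\langle h_i,g\rangle)_{i\le r}$,
$$R_k(\theta)=|Am(\theta)|^2=|\mathbb E[\varphi_\theta(X) h(Z)]|^2,\qquad \operatorname{tr}k=\|A\|^2 .$$
The effective dimension used in [33] is then at most $\sqrt r$, with equality for orthonormal instruments.

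## 3 Size and strength of identifying instrument spaces

Identification alone is cheap. The following is a standard dimension count in the style of [22, 27, 29].

**Theorem 1 (One surplus instrument identifies).** *Let $\Theta\subset\mathbb R^p$ be bounded, let $m$ be Lipschitz, and let $k$ identify the model. Then $p+1$ independent draws from the Gaussian measure $N(0,K)$ identify it almost surely.*

Such a space may still leave $R_k$ far below the sampling noise at a badly wrong parameter. When the residual has unit conditional variance, $\mathbb E\hat R_k(\theta_0)=\operatorname{tr}k/n$. We therefore compare the risk with the trace.

**Definition 1 (Strength).** The strength of $k$ is
$$S(k)=\inf_{\theta:\,m(\theta)\ne0}\frac{\sqrt{R_k(\theta)/\operatorname{tr}k}}{\|m(\theta)\|}\in[0,1].$$

**Definition 2 (Degree).** A model has $p$ parameters and degree at most $D$ if $\Theta$ is a finite union of pieces $\Theta_j$, each identified with a subset of $\mathbb R^p$, such that:

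- on $\Theta_j$, the map $m$ is a polynomial with coefficients in $L^2$ and total degree at most $\ell_j$, where $\ell_j\ge1$;
- $\sum_j\ell_j^{\,p}\le D$.

Linear IV regression has $D=1$. A $p$-sparse linear model with $q$ regressors has $D=\binom qp$. Low-rank models, networks with polynomial activations, and ReLU networks with finitely supported inputs are also covered. No smoothness in $z$ is required, and $\theta_0$ need not be unique.

**The optimal strength.** Let $S^*(p,D,r)$ be the infimum, over models with $p$ parameters and degree at most $D$, of the supremum of $S(k)$ over kernels of dimension at most $r$. Our main result determines it.

**Theorem 2 (Three regimes).** *For all integers $p\ge1$ and $D\ge2$,*
$$S^*(p,D,r)=0\qquad (r\le p),$$
$$\frac1{(p+1)D}\le S^*(p,D,p+1)\le\frac{\pi}{2(D-1)},$$
$$\frac1{32(p+2)\sqrt{(p+1)D}}\le S^*(p,D,r)\le\frac1{\sqrt{(p+1)(D-1)}}\qquad(p+2\le r\le\infty).$$

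The obstructions already occur in regular models given by a single polynomial.

**Theorem 3 (Regular examples).** *For each $p\ge1$ there are regular regression models with standard normal errors, polynomial in $\theta$ and with $|m(\theta)(z)|\le C_p$, as follows.*

1. *One model, with $D=4^p$, is identified by no kernel of dimension at most $p$.*
2. *For each integer $\ell\ge26$, one model with $c_p\ell^p\le D\le C_p\ell^p$ has this property: for every trace-one kernel of dimension at most $p+1$, some $\theta$ satisfies $\|m(\theta)\|\ge c_p$ and $R_k(\theta)\le C_p/D^2$.*
3. *For each such $\ell$, another model with $c_p\ell^p\le D\le C_p\ell^p$ has this property: for every trace-one kernel, some $\theta$ satisfies $\|m(\theta)\|\ge c_p$ and $R_k(\theta)\le C_p/D$.*

By Theorem 1, every identifying space of least dimension falls under part 2. So minimality can cost a factor $\sqrt D$ in strength.

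The law extends to analytic models, such as sigmoid networks with bounded inputs and weights.

**Corollary 1 (Analytic models).** *Let $\Theta\subset[-1,1]^p$ be a cube and $L\ge1$. Suppose that $m$ extends holomorphically, with norm at most one, to the complex points within sup-distance $1/L$ of $\Theta$. For $\delta\in(0,1)$ put $\Lambda=L\log(eL/\delta)$. There are trace-one kernels of dimension at most $p+1$ and $p+2$ that satisfy, respectively,*
$$\sqrt{R_k(\theta)}\ge c_p\Lambda^{-p}\|m(\theta)\|\qquad\text{and}\qquad\sqrt{R_k(\theta)}\ge c_p\Lambda^{-p/2}\|m(\theta)\|$$
*whenever $\|m(\theta)\|\ge\delta$. For small fixed $\delta$, both powers of $L$ are optimal, the second among kernels of all dimensions.*

**Remark 1 (Selection matters).** Consider $D-1$ affine pieces whose values span mutually orthogonal $(p+1)$-dimensional spaces, as in Appendix B.2. Isotropic Gaussian instruments with $r=p+2$ act on these spaces through independent $(p+2)\times(p+1)$ matrices. The least singular value of each is at most the distance from one column to the span of the others, which has a $\chi_2$ law. The minimum over the pieces is therefore $O_P(D^{-1/2})$. The trace has order $D$, so for fixed $p$ the strength is only $O_P(1/D)$.

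## 4 Mean log-resultant criterion (MLRC)

Fix a model of degree at most $D$, and put
$$d=(p+1)D,\qquad U=\{m(\theta)/\|m(\theta)\|:m(\theta)\neq0\}.$$
The set $U$ lies in a finite-dimensional space, which we identify with $\mathbb R^N$. Instruments are then the rows of a matrix $A\in\mathbb R^{r\times N}$. We want $|Au|$ to be large for all $u\in U$ while $\|A\|$ stays small.

### 4.1 The criterion

Elimination theory supplies a polynomial $P$ on $\mathbb R^{(p+1)\times N}$, of degree at most $d$, that vanishes whenever $p+1$ instruments share a spurious root (Lemma 1). For $r=p+2$ we define the *mean log-resultant criterion*
$$\Phi(A)=\mathbb E\log|P(OA)|,$$
where $O$ is a uniformly random $(p+1)\times r$ matrix with orthonormal rows.

For an affine piece whose values span $p+1$ dimensions, $\Phi$ is half the log-determinant of a Gram matrix, plus a constant. It is thus a nonlinear relative of D-optimality.

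Given reference instruments $A_0$, possibly zero, we maximize
$$\Phi(A)-\tfrac12\|A-A_0\|^2. \tag{1}$$
After rescaling, any maximizer gives the second bound below.

**Theorem 4 (Strengthening given instruments).** *Let $h^\circ_1,\dots,h^\circ_r\in L^2$ and $\varepsilon>0$. There are $h_1,\dots,h_r$ with $\sum_i\|h_i-h_i^\circ\|^2\le\varepsilon^2$ such that, for all $\theta$,*
$$|\mathbb E[\varphi_\theta(X) h(Z)]|\ \ge\ \|m(\theta)\|\cdot\begin{cases}\varepsilon/d,& r=p+1,\\[2pt] \varepsilon/(32r\sqrt d),& r=p+2.\end{cases}$$

### 4.2 A randomized selection algorithm

The resultant need not be computed. Take $r=p+2$ and work in the span of $U$.

1. Draw $A$ with independent standard normal entries.
2. While some $u\in U$ has $|Au|\le1/(16r)$, choose one by any measurable rule. Replace $A$ by $A+\zeta u^\top$, where $\zeta$ is a fresh uniform point on the unit sphere of $\mathbb R^r$.

Each step adds the normalized conditional moment at a spurious near-root to the instruments, with random coefficients. The number of instruments never changes.

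**Theorem 5 (Guarantee for the algorithm).** *The number $T$ of updates and the final kernel $k$ satisfy*
$$\mathbb E\,T\le2d\log(rd),\qquad \mathbb E\,S(k)^{-2}\le256\,r^2d\,\bigl(r+2\log(rd)\bigr).$$

### 4.3 Consequences for estimation

Let $\Pi_V$ denote the orthogonal projection onto a subspace $V\subset L^2$.

**Theorem 6 (Sample size).**

*(a) Suppose that $\varphi_\theta(x)$ itself is polynomial in $\theta$, of degree at most $\ell_j$ on $\Theta_j$, and that $\mathbb E[\sup_\theta\varphi_\theta^2\mid Z]\le B^2$. For a fixed kernel of dimension $r$, any minimizer $\hat\theta$ of $\hat R_k$ based on $n$ i.i.d. observations satisfies*
$$\mathbb E\|m(\hat\theta)\|\le\frac{CB}{S(k)}\sqrt{\frac{r(p+\log D)}n},$$
*where $C$ is an absolute constant.*

*(b) Let $\delta\in(0,1]$. The models of Theorem 3(2) and 3(3) can be rescaled, with $B\le C_p$, so that the following holds. For every $r$-dimensional space $V$ there is a $\theta$ with $\|m(\theta)\|\ge\delta$ at which every level-$\alpha$ test of*
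$$\mathbb E[\varphi_{\theta}(X)h(Z)]=0\quad\text{for all }h\in V$$
*rejects with probability at most*

- *$\alpha+C_p\delta\sqrt n/D$ in the first model, if $r\le p+1$;*
- *$\alpha+C_p\delta\sqrt{nr/D}$ in the second model.*

For fixed $p$, $r$ and $B$, accuracy $\delta$ therefore takes $D^2/\delta^2$ observations with one surplus instrument and $D/\delta^2$ with two or more, up to $\log D$. Part (b) applies to any valid test of the selected moments, whatever its weighting.

For efficiency, suppose that $\mathbb E[\varphi_{\theta_0}^2\mid Z]=1$. If the conditional variance is bounded away from zero, dividing the residual by its square root achieves this and preserves the degree. The optimally weighted generalized method of moments (GMM) on $V$ then has information $J^*\Pi_VJ$, and Chamberlain's bound [7] is $J^*J$.

**Theorem 7 (Efficient selection from data).** *Let the model be regular and $\varepsilon\in(0,1)$. Let $\hat m$ and $\hat J$ be estimates such that $\hat m$ has degree at most $D$ and*
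$$\sup_\theta\|\hat m(\theta)-m(\theta)\|+\|\hat J-J\|\to0\quad\text{in probability}.$$
*From these estimates and their $L^2$ inner products one can select $p+2$ instruments, with span $V$ and kernel $k$, such that with probability tending to one*
$$S(k)\ge c_p\,\varepsilon/\sqrt D\qquad\text{and}\qquad J^*\Pi_VJ\succeq(1-\varepsilon^2)J^*J .$$

For a polynomial residual, $\hat m$ can be obtained by consistently regressing its finitely many coefficients on $Z$. Then $\hat J$ is the derivative of $\hat m$ at a consistent pilot estimate.

**Remark 2 (Selection without outcomes).** In IV regression with $f$ of degree $\ell$ in $\theta$, apply Theorem 2 to the map $(\theta,\theta')\mapsto\mathbb E[f(\tilde X;\theta')-f(\tilde X;\theta)\mid Z]$. This gives $2p+2$ instruments that depend only on the law of $(\tilde X,Z)$ and have strength at least $c_p\ell^{-p}$ for every value of $\theta_0$.

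## 5 Related work

Global identification of CMRs is usually secured by a continuum of moments [6, 9], by sieves [10], or by kernels [18, 19, 24, 32]; see [20] for a recent treatment. Bierens [5] showed that a generic instrument detects one fixed violation. Here all violations generated by the model must be detected at once, with a quantitative margin.

Existing selection criteria address validity [1], local relevance [15], or higher-order mean squared error [11]. The criterion of [15] uses a log-determinant, as ours does for affine pieces. These results do not bound the global strength of the selected space.

Generic identification by few measurements is classical in embedding theory [22, 27] and system identification [29]. Hunt and Kaloshin [17] give quantitative versions for generic projections. Reducing the rank of a kernel under finitely many constraints is also a problem of semidefinite programming. Gaussian rounding for it is analyzed in [21, 28], where [21] finds a quadratic loss over the reals and a linear loss over the complex numbers.

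The closest results are plank theorems. For $p=0$, the model is a list of $D$ vectors. The orders $1/D$ and $1/\sqrt D$ are then the theorems of Bang [3] and Ball [2]. Ortega-Moreno [25] proved Ball's theorem by maximizing a product, and we borrow this variational strategy.

Glazyrin, Karasev and Polyanskii [13] extended plank theorems to zero sets of polynomials. Our bound for $p+1$ instruments applies their real theorem to a Chow form. Their complex theorem, applied in the same way, gives order $1/\sqrt D$ with $2p+2$ real instruments. Reaching the threshold $p+2$ requires avoiding a real set of codimension two that has no complex structure. Lemma 3 makes this possible and is, to our knowledge, new.

Averages of logarithms of Chow forms also appear in the theory of heights [26]. The repair step of our algorithm is in the spirit of Moser and Tardos [23].

## 6 Conclusions

The order condition asks for $p$ instruments, and global identification needs at most $p+1$. With $p+2$ well-chosen instruments, polynomial and analytic models attain the worst-case strength of an arbitrary kernel, up to a factor depending on $p$ and, for analytic models, logarithms. The LIIS principle is therefore right that very small spaces suffice, but a space of least dimension can square the required sample size.

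The optimality is in the worst case, and a particular model may benefit from more instruments. Theorem 6 also leaves room for gains when $r$ grows with $D$. Our algorithm counts searches for near-roots, and each search is a nonconvex problem whose cost we have not bounded.

## References

[1] D. Andrews. Consistent moment selection procedures for generalized method of moments estimation. *Econometrica*, 1999.

[2] K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 2001.

[3] T. Bang. A solution of the "plank problem". *Proc. AMS*, 1951.

[4] J.-P. Jouanolou. Le formalisme du résultant. *Adv. Math.*, 1991.

[5] H. Bierens. A consistent conditional moment test of functional form. *Econometrica*, 1990.

[6] M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 2000.

[7] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 1987.

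[8] N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis. Minimax estimation of conditional moment models. arXiv:2006.07201.

[9] M. Domínguez and I. Lobato. Consistent estimation of models defined by conditional moment restrictions. *Econometrica*, 2004.

[10] S. Donald, G. Imbens and W. Newey. Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics*, 2003.

[11] S. Donald and W. Newey. Choosing the number of instruments. *Econometrica*, 2001.

[12] I. Gelfand, M. Kapranov and A. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[13] A. Glazyrin, R. Karasev and A. Polyanskii. Covering by planks and avoiding zeros of polynomial mappings. *IMRN*, 2023.

[14] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

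[15] A. Hall, A. Inoue, K. Jana and C. Shin. Information in generalized method of moments estimation and entropy-based moment selection. *J. Econometrics*, 2007.

[16] W. Hayman and P. Kennedy. *Subharmonic Functions*, Vol. I. Academic Press, 1976.

[17] B. Hunt and V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 1999.

[18] H. Kremer, J.-J. Zhu, K. Muandet and B. Schölkopf. Functional generalized empirical likelihood estimation for conditional moment restrictions. arXiv:2207.04771.

[19] P. Lavergne and V. Patilea. Smooth minimum distance estimation and testing with conditional estimating equations. *J. Econometrics*, 2013.

[20] Y. Li, H. Lu and X. Song. Kernel minimum distance estimation and testing with conditional moment restrictions: a unified framework. arXiv:2607.16605.

[21] Z.-Q. Luo, N. Sidiropoulos, P. Tseng and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optim.*, 2007.

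[22] R. Mañé. On the dimension of the compact invariant sets of certain non-linear maps. *Lecture Notes in Math.* 898, 1981.

[23] R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 2010.

[24] K. Muandet, W. Jitkrittum and J. Kübler. Kernel conditional moment test via maximum moment restriction. arXiv:2002.09225.

[25] O. Ortega-Moreno. The complex plank problem, revisited. *Discrete Comput. Geom.*, 2022.

[26] P. Philippon. Sur des hauteurs alternatives I. *Math. Ann.*, 1991.

[27] T. Sauer, J. Yorke and M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.

[28] A. So, Y. Ye and J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.*, 2008.

[29] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

[30] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

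[31] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[32] R. Zhang, M. Imaizumi, B. Schölkopf and K.Muandet. Instrumental variable regression via kernel maximum moment loss. arXiv:2010.07684.

[33] R. Zhang, K. Muandet, B. Schölkopf and M. Imaizumi. Instrument space selection for kernel maximum moment restriction. arXiv:2106.03340.

# Appendix

## A Derivation of the MLRC

We may assume that $D=\sum_j\ell_j^p$, since the bounds of Theorems 4 and 5 weaken as $D$ grows. We may also assume $N\ge p+1$: add dummy coordinates and discard the corresponding columns of $A$ at the end.

We use the classical resultant of $p+1$ forms $g=(g_0,\dots,g_p)$ of degree $\ell$ in $p+1$ variables [4; 12, Ch. 13]. It has the following properties.

- It is a real polynomial in the coefficients, homogeneous of degree $\ell^p$ in each $g_i$.
- It vanishes exactly when the forms have a common nonzero complex root.
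- $\operatorname{Res}(x_0^\ell,\dots,x_p^\ell)=1$, and $\operatorname{Res}(Qg)=(\det Q)^{\ell^p}\operatorname{Res}(g)$ for every square matrix $Q$.

The true parameter is a common root of all moment equations, so their resultant can vanish identically. A limiting construction removes this root.

**Lemma 1 (Chow form).** *There is a nonzero real polynomial $P$ on $\mathbb R^{(p+1)\times N}$, homogeneous of degree $D$ in each row $b_0,\dots,b_p$, such that:*

1. *$|P(QB)|=|P(B)|$ for every orthogonal $Q$;*
2. *for fixed real $b_1,\dots,b_p$, the polynomial $b_0\mapsto P(b_0,\dots,b_p)$ is zero or a product of $D$ complex linear forms;*
3. *$P(B)=0$ whenever $Bu=0$ for some $u\in U$.*

*Proof.* It suffices to treat one piece and multiply the resulting polynomials. Write $m(\theta)=F(1,\theta)$, with $F:\mathbb R^{p+1}\to\mathbb R^N$ homogeneous of degree $\ell$. Put
$$F_\eta(x)=F(x)+\eta\,(x_0^\ell,\dots,x_p^\ell,0,\dots,0),\qquad P_\eta(B)=\operatorname{Res}(BF_\eta).$$
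At $B=[I\ 0]$, this is a monic polynomial in $\eta$. Hence $P_\eta\ne0$ for all but finitely many $\eta$.

Each $P_\eta$ satisfies property 1. For property 2, fix $b_1,\dots,b_p$. The complex zero set of $P_\eta$ in $b_0$ is the union of the sets $\{b_0:b_0^\top F_\eta(x)=0\}$, as $x$ ranges over the nonzero common roots of the other $p$ forms. Unless the polynomial in $b_0$ is zero, these sets are hyperplanes. Each contributes a linear factor, so there are finitely many. By the Nullstellensatz, there are no other irreducible factors.

Normalize the coefficient vector of $P_\eta$ to have length one, and let $P$ be a subsequential limit as $\eta\to0$. Property 1 passes to the limit. So does property 2, because the linear factors can be normalized and a convergent subsequence taken.

Finally, suppose that $x$ is real, $F(x)\ne0$ and $BF(x)=0$. Let $B_\eta$ be $B$ composed with the orthogonal projection onto $F_\eta(x)^\perp$. Then $P_\eta(B_\eta)=0$ and $B_\eta\to B$, so $P(B)=0$. ∎

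**Lemma 2 (Circle averages).** *For $a,b,c\in\mathbb C$, the function*
$$s\longmapsto\frac1{2\pi}\int_0^{2\pi}\log|sa+b\cos\alpha+c\sin\alpha|\,d\alpha$$
*is nondecreasing on $[0,\infty)$.*

*Proof.* Put $c_1=(b-ic)/2$ and $c_2=(b+ic)/2$. The integrand is $\log|c_1\xi^2+sa\xi+c_2|$ at $\xi=e^{i\alpha}$. By Jensen's formula, the average equals
$$\log\max\{|c_1|,|c_2|,|y_1|,|y_2|\},$$
where $y_1,y_2$ are the roots of $y^2+say+c_1c_2$. This formula also holds when $c_1=0$.

Fix $\kappa$ with $\kappa^2=c_1c_2$. Write $y_1=v_1^2$ and $y_2=v_2^2$ with $v_1v_2=\kappa$. The parallelogram law gives
$$|y_1|+|y_2|=\tfrac12\bigl(|v_1+v_2|^2+|v_1-v_2|^2\bigr)=\tfrac12\bigl(|sa-2\kappa|+|sa+2\kappa|\bigr).$$
The right side is even and convex in $s$, so it is nondecreasing for $s\ge0$. The product $|y_1||y_2|$ is constant. Hence $\max(|y_1|,|y_2|)$ is nondecreasing. ∎

For the rest of this appendix, $r=p+2$ and $\zeta$ is uniform on the unit sphere of $\mathbb R^r$. The function $\Phi$ takes values in $[-\infty,\infty)$ and is upper semicontinuous by Fatou's lemma. All logarithms in the next proof are bounded above, so the order of integration can be exchanged.

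**Lemma 3 (Monotonicity).** *For any $A\in\mathbb R^{r\times N}$ and unit vector $u\in\mathbb R^N$, the function*
$$\mu(R)=\mathbb E\,\Phi(A+R\zeta u^\top)$$
*is nondecreasing on $[0,\infty)$. If $u\in U$ and $Au=0$, then $\mu(R)-\log R$ is nondecreasing on $(0,\infty)$.*

*Proof.* We have $O(A+R\zeta u^\top)=OA+R(O\zeta)u^\top$. The conditional law of $O\zeta$ given $O$ does not depend on $O$, so the two are independent.

Put $\rho=|O\zeta|$, which is positive almost surely. Choose an orthogonal $Q$, as a measurable function of $O\zeta$, that maps $O\zeta$ to $(\rho,0,\dots,0)$. Then $QO$ is again uniform and is independent of $\rho$. Denote its rows by $o_0,\dots,o_p$. Lemma 1(1) gives
$$\mu(R)=\mathbb E\log\bigl|P(A^\top o_0+R\rho u,\ A^\top o_1,\dots,A^\top o_p)\bigr|.$$

Condition on $\rho,o_1,\dots,o_p$. Because $r=p+2$, the vector $o_0$ is uniform on a circle. Write $o_0=e\cos\alpha+e'\sin\alpha$.

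If $P$ vanishes identically in its first row, the conditional mean is $-\infty$ for every $R$. Otherwise Lemma 1(2) factors it into linear forms $\lambda_i$. Their values are
$$R\rho\,\lambda_i(u)+\lambda_i(A^\top e)\cos\alpha+\lambda_i(A^\top e')\sin\alpha .$$
By Lemma 2, the mean log-modulus of each factor is nondecreasing in $R$. This proves the first claim.

Now let $u\in U$ and $Au=0$. The last $p$ rows are orthogonal to $u$. By Lemma 1(3), $\prod_i\lambda_i$ vanishes on the real hyperplane $u^\perp$. A real vector space is not a finite union of proper subspaces, so one factor is a multiple of $\langle\cdot,u\rangle$. This factor contributes exactly $\log R$ plus a constant, and the other contributions are nondecreasing. ∎

**Lemma 4 (Gain at a near-root).** *If $\Phi(A)>-\infty$, $u\in U$ and $|Au|\le1/(16r)$, then*
$$\mathbb E\,\Phi(A+\zeta u^\top)\ge\Phi(A)+1 .$$

*Proof.* Put $\psi(z)=\Phi(A+zu^\top)$ for $z\in\mathbb R^r$. By Lemma 3, $\psi$ satisfies the sub-mean inequality at every center. It is upper semicontinuous and finite at $0$, so it is subharmonic.

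Let $\nu$ be the nonnegative measure $\Delta\psi$ divided by the area of the unit sphere. Let $\mu_z(R)$ be the mean of $\psi$ on the sphere with center $z$ and radius $R$. These means are finite for $R>0$, and Jensen's formula [16, Ch. 3] reads
$$\mu_z(R_2)-\mu_z(R_1)=\int_{R_1}^{R_2}\nu(B(z,R))\,R^{1-r}\,dR .$$

At $z_0=-Au$ we have $(A+z_0u^\top)u=0$. The second part of Lemma 3 therefore gives
$$\nu(B(z_0,R))\ge R^{r-2}$$
for almost every $R$, and by monotonicity for every $R>0$.

For $R\ge1/16$ we have $|z_0|\le R/r$, so $B(0,R)\supset B(z_0,(1-1/r)R)$. Consequently,
$$\mu_0(1)-\psi(0)\ge\mu_0(1)-\mu_0(1/16)\ge(1-1/r)^{r-2}\log16\ge\frac{\log16}{e}>1 .\qquad∎$$

**Lemma 5 (Range of the criterion).** *Normalize $P$ so that $\max_{\|B\|=1}|P(B)|=1$. Then $\Phi(A)\le d\log\|A\|$. Moreover, $\mathbb E\,\Phi(G)\ge-d$ for a standard Gaussian matrix $G\in\mathbb R^{r\times N}$.*

*Proof.* The first claim follows from homogeneity and $\|OA\|\le\|A\|$.

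For the second, note that $OG$ is standard Gaussian. Choose orthonormal coordinates on $\mathbb R^{(p+1)\times N}$ whose first axis passes through a maximizer of $|P|$ on the sphere. As a polynomial in that coordinate, $P$ has degree $d$ and leading coefficient $\pm1$. For $g\sim N(0,1)$ and any complex root $a$,
$$\mathbb E\log|g-a|\ge\mathbb E\log|g-\operatorname{Re}a|\ge\mathbb E\log|g|>-1 .$$
Condition on the other coordinates and sum over the $d$ roots. ∎

## B Proofs

We prove Theorem 4 first, since Theorem 2 depends on it.

### B.1 Proof of Theorem 4

Work in the span of $U$ and the $h_i^\circ$. Let $A_0$ have rows $h_i^\circ$.

**Case $r=p+1$.** We use the following theorem of [13]: for every nonzero real polynomial of degree $d$, the closed Euclidean unit ball contains a point at distance at least $1/d$ from its zero set.

After translation and scaling, it gives $A$ with $\|A-A_0\|\le\varepsilon$ at distance at least $\varepsilon/d$ from $\{P=0\}$. For $u\in U$, the matrix $A-(Au)u^\top$ annihilates $u$, so it is a zero of $P$. Its distance from $A$ is $|Au|$. Hence $|Au|\ge\varepsilon/d$.

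**Case $r=p+2$.** The function (1) is upper semicontinuous. By Lemma 5, it is finite somewhere and tends to $-\infty$ at infinity. So it has a maximizer $A$, and $\Phi(A)$ is finite.

The update $A\mapsto A+\zeta u^\top$ increases the penalty by exactly $1/2$ on average. By Lemma 4 and maximality,
$$|Au|>1/(16r)\qquad\text{for all }u\in U. \tag{2}$$

We next bound $t=\|A-A_0\|$. Suppose that $t>0$, and put $E=(A-A_0)/t$. The function
$$g(x)=\mathbb E\log|P(O(A_0+xE))|$$
is subharmonic on $\mathbb C$, and $g(x)\le d\log(1+|x|)+O(1)$. Maximality gives
$$g(x)\le g(t)-3t^2/8\qquad\text{for }x\in[-t/2,t/2].$$

Let $\Gamma$ be the Green function of the complement of this interval, with pole at infinity. Then $\Gamma(t)=\log(2+\sqrt3)$. Off the interval, $g-d\Gamma$ is subharmonic and bounded above. The maximum principle yields
$$g(t)-d\log(2+\sqrt3)\le g(t)-3t^2/8 .$$
Hence $t\le2\sqrt d$.

Apply this argument with $(2\sqrt d/\varepsilon)A_0$ in place of $A_0$, and multiply the maximizer by $\varepsilon/(2\sqrt d)$. The resulting matrix is within $\varepsilon$ of $A_0$. By (2), it satisfies $|Au|\ge\varepsilon/(32r\sqrt d)$ on $U$. ∎

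### B.2 Proofs of Theorems 1 and 2

**Theorem 1.** Let $A$ have the $p+1$ draws as rows. Then $\|A\|<\infty$ almost surely, and $Am(\theta)\sim N(0,R_k(\theta)I_{p+1})$.

Fix $b,\delta>0$. The set $\{R_k\ge\delta^2\}$ has an $\eta$-net of $O(\eta^{-p})$ of its own points. If $\|A\|\le b$ and $Am$ vanishes somewhere on this set, then $|Am(\theta)|=O(\eta)$ at a net point. This event has probability $O(\eta^{-p}\eta^{p+1})$, which tends to zero with $\eta$. A countable union over $b$ and $\delta$ finishes the proof. ∎

**Theorem 2.** The lower bounds follow from Theorem 4 with $h^\circ=0$ and $\varepsilon=1$.

For the upper bounds, choose $(p+1)$-dimensional subspaces $E_1,\dots,E_{D-1}$ of $L^2$. Let the $j$th piece be $\mathbb R^p$, mapped affinely onto a hyperplane of $E_j$ that misses the origin. Add a one-point piece $\{\theta_0\}$ with $m(\theta_0)=0$.

This model has degree at most $D$. It is realized by $\varphi_\theta=Y+m(\theta)(Z)$, with $Y\sim N(0,1)$ independent of $Z$. Up to sign, its directions are dense in the unit spheres of the $E_j$. So for a trace-one kernel,
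$$S(k)=\min_j\ \min_{u\in E_j,\ \|u\|=1}\|K^{1/2}u\| .$$

*Case $r\le p$.* The operator $K$ has a null vector in $E_1$, so $S(k)=0$.

*Case $r=p+1$.* Within a copy of $\mathbb R^{p+2}$, take
$$E_j=\Bigl\{x:\ x_1\sin\tfrac{j\pi}{D-1}=x_2\cos\tfrac{j\pi}{D-1}\Bigr\}.$$
The operator $K$ has a unit null vector in this copy. That vector lies within $\pi/(2(D-1))$ of a unit vector in some $E_j$. Since $K^{1/2}$ has operator norm at most one, the bound follows.

*Arbitrary $r$.* Take the $E_j$ mutually orthogonal. Their orthonormal bases contain $(p+1)(D-1)$ vectors in total. One of these satisfies $\langle u,Ku\rangle\le1/((p+1)(D-1))$. ∎

### B.3 Proof of Theorem 3

In every case $Z$ has finite support and $\varphi_\theta=Y+m(\theta)(Z)$, with $Y\sim N(0,1)$ independent of $Z$. We describe $m(\theta)$ by its vector of values.

**Part 1.** Let $Z$ be uniform on $p+1$ points, and put
$$m(\theta)=\bigl((1-|\theta|^2)\theta,\ |\theta|^2(2-|\theta|^2)\bigr),\qquad|\theta|^2\le2 .$$
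Its only zero is $0$, where the derivative is injective. As $\theta$ ranges over $1\le|\theta|^2\le2$, the direction of $m(\theta)$ covers the closed upper hemisphere. Hence every line through the origin contains a nonzero value of $m$. This includes a null line of any kernel of dimension at most $p$.

**Common construction for parts 2 and 3.** Put
$$\Theta=[-\tfrac34,\tfrac34]^p,\qquad \theta_0=(\tfrac23,\dots,\tfrac23),\qquad W=[-\tfrac12,\tfrac12]^p .$$
Let $Z$ take values in the disjoint union of a finite set $I$ and $\{1,\dots,p\}$. Each part has mass $1/2$, spread uniformly. For a polynomial map $v:\mathbb R^p\to\mathbb R^I$, define
$$m(\theta)=\bigl(|\theta-\theta_0|^2v(\theta),\ q(\theta)(\theta-\theta_0)\bigr),\qquad q(\theta)=\Bigl(1-\frac{|\theta-\theta_0|^2}{4p}\Bigr)^{\ell}.$$
Since $q>0$ on $\Theta$ and $q(\theta_0)=1$, the model is regular.

On $W$ we have $|\theta-\theta_0|^2\ge p/36$. Extend $v(\theta)$ by zero off $I$. For $\theta\in W$ and $\operatorname{tr}k=1$,
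$$\|m(\theta)\|\ge c_p\|v(\theta)\|,\qquad\sqrt{R_k(\theta)}\le C_p\Bigl(\|K^{1/2}v(\theta)\|+(143/144)^\ell\Bigr). \tag{3}$$
Below, $T_j$ denotes the Chebyshev polynomial of degree $j$.

**Part 2.** Put $\kappa=4\pi/\ell<1/2$ and $|I|=p+2$. Define
$$g(\theta)=\Bigl(T_\ell(\theta_1),\dots,T_\ell(\theta_p),\ 2\sum_{i=1}^p\kappa^{i-1}\theta_i\Bigr),\qquad v=(1-|g|^2,\ 2g).$$
Then $1\le|v|\le C_p$ on $\Theta$, and $m$ has total degree at most $2\ell+2$.

We claim that every $y\in[-1,1]^{p+1}$ lies within $\kappa^p$ of $g(W)$. Each subinterval of $[-1,1]$ of length $2\pi/\ell$ contains a solution of $T_\ell(t)=y_i$. Start with $t_1=y_{p+1}/2$. Given $t_i\in[-\frac12,\frac12]$, choose $\theta_i\in[-\frac12,\frac12]$ with
$$T_\ell(\theta_i)=y_i,\qquad|t_i-\theta_i|\le\kappa/2,$$
and set $t_{i+1}=(t_i-\theta_i)/\kappa$. Then $t_1=\sum_i\kappa^{i-1}\theta_i+\kappa^pt_{p+1}$, which proves the claim.

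A kernel of dimension at most $p+1$ has a null line in $\mathbb R^I$. By stereographic projection, this line contains $(1-|y|^2,2y)$ for some $|y|\le1$. The claim gives $\theta\in W$ with $\|K^{1/2}v(\theta)\|\le C_p\ell^{-p}$. Now apply (3).

**Part 3.** Let $I=\{1,\dots,\ell\}^p$ and $v(\theta)(z)=\prod_iT_{z_i}(\theta_i)$. The total degree of $m$ is at most $\max(p\ell+2,2\ell+1)$.

For $\alpha\in[\pi/3,2\pi/3]$,
$$\sum_{j=1}^{\ell}\cos^2(j\alpha)\ge\frac\ell2-\frac1{2\sin\alpha}\ge\frac\ell4 .$$
Hence $\|v(\theta)\|\ge c_p$ on $W$.

Give $\theta$ the product arcsine law on $[-1,1]^p$. Orthogonality of the $T_j$ yields
$$\mathbb E_\theta\|K^{1/2}v(\theta)\|^2=2^{-p}\sum_{z\in I}P_Z(z)^2k(z,z)\le(2\ell)^{-p}.$$
The set $W$ has probability $3^{-p}$. So some $\theta\in W$ satisfies $\|K^{1/2}v(\theta)\|^2\le C_p\ell^{-p}$. Apply (3) again. ∎

### B.4 Proof of Corollary 1

Partition $\Theta$ into $\lceil4L\rceil^p$ equal cubes. If $\theta$ lies in the cube with center $\theta_c$, then $t\mapsto m(\theta_c+t(\theta-\theta_c))$ is holomorphic and bounded by one for $|t|<4$. By Cauchy's estimates, the Taylor polynomial of total degree $\ell$ has error at most $4^{-\ell}$ on that cube.

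These polynomials form a map of degree at most $D=(\lceil4L\rceil\ell)^p$. Theorem 4 applies to it, because its proof does not use the existence of a zero. Let $s$ be the resulting strength bound, for $r=p+1$ or $r=p+2$. The selected trace-one kernel satisfies
$$\sqrt{R_k(\theta)}\ge s\|m(\theta)\|-2\cdot4^{-\ell}.$$
Take $\ell=\lceil C_p\log(eL/\delta)\rceil$ with $C_p$ large. Then $2\cdot4^{-\ell}\le s\delta/2$, which gives both bounds.

For sharpness, use the models of Theorem 3(2) and 3(3). Within complex distance $1/\ell$ of their parameter cube, $|\operatorname{Im}\arccos\theta_i|=O(1/\ell)$. So all $T_j(\theta_i)$ with $j\le\ell$ are uniformly bounded there. Also $|q|\le(1+C_p/\ell)^\ell$. After division by a constant depending on $p$, these models satisfy the hypothesis with $L=\ell$. ∎

### B.5 Proof of Theorem 5

The span of $U$ has dimension at most
$$\sum_j\binom{\ell_j+p}{p}\le(p+1)\sum_j\ell_j^p=d .$$
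Dummy coordinates do not affect the run of the algorithm. So we may assume $p+1\le N\le d$.

Let $A_t$ be the matrix after $\min(t,T)$ updates, and put $\tau_t=\mathbb E\min(t,T)$. Each update has conditional mean zero and norm one. Hence
$$\mathbb E\|A_t\|^2=rN+\tau_t .$$
Lemma 4 and the second part of Lemma 5 give $\mathbb E\,\Phi(A_t)\ge-d+\tau_t$. The first part of Lemma 5 and concavity of the logarithm then give
$$\tau_t\le d+\frac d2\log(rd+\tau_t)\le d+\frac d2\log(rd)+\frac{\tau_t}{2r}.$$
Since $r\ge3$ and $rd\ge6$, it follows that $\tau_t\le2d\log(rd)$. Letting $t\to\infty$ bounds $\mathbb E\,T$.

By Fatou's lemma, the final matrix satisfies $\mathbb E\|A\|^2\le rd+2d\log(rd)$. At termination, $S(k)\ge1/(16r\|A\|)$. ∎

### B.6 Proof of Theorem 6

**(a)** Normalize $\sum_i\|h_i\|^2=1$, and put
$$\Delta=\sup_\theta|(\mathbb E_n-\mathbb E)[\varphi_\theta h]| .$$
From $\hat R_k(\hat\theta)\le\hat R_k(\theta_0)$ we obtain $S(k)\|m(\hat\theta)\|\le|Am(\hat\theta)|\le2\Delta$.

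For $v\ge p$, a family of $v$ polynomials of degree at most $\ell$ in $p$ variables has at most $(8e\ell v/p)^p$ sign patterns [14, 31]. If the subgraphs of $\{\varphi_\theta\}$ shatter $v\ge p$ points, then $2^v\le D(8ev/p)^p$. Their VC dimension is therefore $O(p+\log D)$.

Multiplication by a fixed $h_i$ preserves the uniform entropy bound relative to the envelope. The entropy bound and maximal inequality for VC classes [30, Theorems 2.6.7 and 2.14.1] give
$$\mathbb E\sup_\theta|(\mathbb E_n-\mathbb E)[\varphi_\theta h_i]|\le CB\|h_i\|\sqrt{(p+\log D)/n}.$$
Sum over $i$ and use $\sum_i\|h_i\|\le\sqrt r$.

**(b)** Multiply $m$ by $\delta/c_p$, where $c_p$ is the lower bound on $\|m(\theta)\|$ in Theorem 3. Apply that theorem to $K=\Pi_V/r$. We obtain $\theta$ with $\|m(\theta)\|\ge\delta$ such that $g=\Pi_Vm(\theta)$ satisfies
$$\|g\|\le C_p\delta/D\qquad\text{or}\qquad\|g\|\le C_p\delta\sqrt{r/D},$$
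in the first and second model respectively.

Change the conditional law of $Y$ to $N(-g(Z),1)$. The conditional mean of $\varphi_\theta$ becomes $m(\theta)-g$, which is orthogonal to $V$. So the new law satisfies the tested hypothesis.

The Kullback–Leibler divergence between the two sample laws is $n\|g\|^2/2$. By Pinsker's inequality, the rejection probability under the original law is at most $\alpha+\sqrt n\|g\|/2$. ∎

### B.7 Proof of Theorem 7

With probability tending to one, $\hat J$ has rank $p$. Add the linear piece $v\mapsto\hat Jv$ to $\hat m$. The resulting map has degree at most $D+1$. Denote its set of directions by $\hat U$.

Let the rows of $A_0$ be an orthonormal basis of the range of $\hat J$, followed by two zeros. Theorem 4, with $\varepsilon/2$ in place of $\varepsilon$, gives $A$ such that
$$\|A-A_0\|\le\varepsilon/2,\qquad\|A\|\le\sqrt p+1,\qquad|Au|\ge c_p\varepsilon/\sqrt D\quad(u\in\hat U).$$

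Fix $\eta>0$. In a small punctured neighborhood of $\theta_0$, the direction of $m(\theta)$ is within $\eta/2$ of that of $J(\theta-\theta_0)$. Outside this neighborhood, $\|m(\theta)\|$ is bounded away from zero. By consistency of $\hat J$ and $\hat m$, every $u\in U$ is therefore within $\eta$ of $\hat U$, with probability tending to one. A sufficiently small fixed $\eta$ gives the strength bound.

Finally, let $v$ be a unit vector in the range of $\hat J$. The function
$$A^*A_0v=v+(A-A_0)^*A_0v$$
belongs to $V$ and lies within $\varepsilon/2$ of $v$. Hence, with probability tending to one, every unit vector in the range of $J$ lies within $\varepsilon$ of $V$. This is equivalent to $J^*\Pi_VJ\succeq(1-\varepsilon^2)J^*J$. ∎
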